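# Residual Based Error Estimators for Optimal Control with Pointwise Gradient State-Constraints Can Fail to Converge for Smooth Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds are proved for the residual estimator of Hintermüller, Hinze and Hoppe for linear finite element discretizations of Poisson control problems with the constraint $|\nabla y|\le1$. The multiplier is assumed to be square integrable, and positive on a ball where the level sets of the state are curved. The meshes are shape regular with finitely many face directions, as produced by bisection. If $y\in W^{2,r}$ and the dimension $n$ is two or three, the estimator with Sobolev exponent $r\ge2$ is at least $c\,h^{-n(1/2-1/r)}$ on fine quasi-uniform meshes. In two dimensions, under one further non-degeneracy condition, the divergences of the discrete multipliers do not converge in $H^{-1}$ to the exact one on any such sequence with $h\to0$, however it is graded. For an explicit smooth problem, the adaptive algorithm with maximum marking and newest vertex bisection leaves the estimator above a positive constant in a positive fraction of its steps.

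*Mathematics subject classification:* 65N15, 65N30, 65N50, 49K20, 49M25.

*Key words:* Adaptive finite element method, A posteriori errors, Lower bounds, Lagrange multipliers, Pointwise gradient constraints.

## 1. Introduction

We are concerned with a posteriori error estimation for

$$
\left\{\begin{array}{ll}\text{minimize}&\frac12\|y-y_d\|_{0,\Omega}^2+\frac\alpha2\|u\|_{0,\Omega}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\ \text{subject to}&-\Delta y=u+f,\qquad|\nabla y|\le1\ \text{ a.e. in }\Omega.\end{array}\right.\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz polytope, $f,y_d\in L^2(\Omega)$, and $\alpha>0$.

For linear finite elements, Hintermüller, Hinze and Hoppe [9] introduced an estimator $\eta=\eta_y+\eta_p$. Its two parts collect the residuals of the state equation and of the adjoint equation, with conjugate Sobolev exponents $r$ and $s$. Their Theorem 4.1 contains the bound

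$$
\|y-y_h\|_{0,\Omega}^2+\|u-u_h\|_{0,\Omega}^2\lesssim\eta_y+\eta_p^2-\langle w,y-y_h\rangle,\tag{1.1}
$$

where $w$ is the multiplier of the state constraint. They allow variable gradient bounds. A constant bound is the favourable case, because the term $-\langle w,y-y_h\rangle$ is then non-positive and can be dropped. Efficiency of $\eta$ and convergence of the adaptive algorithm are not addressed in [9]. In the computations reported there, the edge residual of the adjoint equation dominates the estimator.

For control constraints, residual estimators are reliable and efficient up to data oscillation [5, 10], and adaptive methods converge at optimal rates [6]. For gradient constraints on the state, a priori estimates are given in [3, 7, 13, 18] and goal oriented estimators in [17]. Error identities for gradient constrained energy minimization are derived in [1]. Checkerboard oscillations of piecewise constant multipliers were observed numerically in the related Monge–Kantorovich problem [4]. We know of no earlier result showing that the estimator of [9] fails to converge.

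We prove that (1.1) cannot be complemented by an efficiency estimate or by a convergence theorem for $\eta$, even for $C^\infty$ data and solutions. The results below concern shape regular meshes with finitely many face directions, and solutions satisfying (A1) and (A2) of Section 2.

- If $y\in W^{2,r}(\Omega)$, then $\eta_p\gtrsim h^{-n(1/2-1/r)}$ on fine quasi-uniform meshes (Theorem 4.1). The exact dual norm of the adjoint residual is also bounded from below, so a sharper estimator of that residual does not help.
- Let $n=2$, and let $w$ vanish on no open subset of the ball in (A2). Then on no sequence of meshes with $h\to0$ do the discrete adjoint states and multipliers converge to the exact ones in the spaces $W_0^{1,s}\times W^{-1,s}$ used in [9] (Theorem 4.2).
- For an explicit smooth problem, maximum marking as in [9], combined with newest vertex bisection, does not drive $\eta$ to zero. Moreover, $\eta_y+\eta_p^2\gtrsim N^{-1/3}$ on every bisection mesh with $N$ elements, whereas uniform refinement achieves a squared error $O(N^{-1/2})$ (Theorem 5.1 and Proposition 4.1).

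The cause is geometric. The gradient of a linear finite element function jumps only in the direction normal to a face. Unless the face is tangent to $\nabla y$, such a jump changes the length of the gradient to first order. The state equation forces jumps of size $h$, so the discrete constraint is slack by order $h$ on average. An error identity shows that the adjoint residual has to account for this slack.

We do not prove a constant lower bound for $\eta$ on all bisection meshes. For bulk marking, in particular, we obtain only Theorem 4.2 and Theorem 5.1(i).

Section 2 states the assumptions on the solution, and Section 3 bounds the slack from below. Section 4 treats the estimator and the multipliers. Section 5 contains the examples and the analysis of the adaptive algorithm.

**Notation.** We fix $2\le r<\infty$ and $s=r/(r-1)$. The $L^2(\Omega)$ inner product is $(\cdot,\cdot)$, and $\|\cdot\|_{0,D}$ is the $L^2(D)$-norm. We put $\|v\|_{1,t}:=\|\nabla v\|_{L^t(\Omega)}$, and $\|\cdot\|_{-1,s}$ is the norm dual to $\|\cdot\|_{1,r}$ on $W_0^{1,r}(\Omega)$. Constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ may depend on the problem, on $r$, on the family of meshes and on the marking parameters. They never depend on the individual mesh or on the choice of the discrete multiplier.

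## 2. Optimality System and Assumptions on the Solution

Let $(y,u)$ be the solution of (P). Our first assumption provides a regular multiplier.

**(A1)** There are $p\in H_0^1(\Omega)$ and $m\in L^2(\Omega)$ such that, with $\boldsymbol\mu:=m\nabla y$ and for all $v\in H_0^1(\Omega)$,

$$
\begin{aligned}
&(\nabla y,\nabla v)=(f+u,v),\\
&(\nabla p,\nabla v)=(y-y_d,v)+(\boldsymbol\mu,\nabla v),\qquad p+\alpha u=0,\\
&m\ge0,\qquad|\nabla y|\le1,\qquad m\,(1-|\nabla y|)=0.
\end{aligned}\tag{2.1}
$$

By convexity, (2.1) is sufficient for optimality. With $\langle w,v\rangle:=(\boldsymbol\mu,\nabla v)$, it implies the optimality system assumed in [9, Theorem 4.1].

The second assumption says that the constraint is strictly active on a ball where the level sets of $y$ are curved.

**(A2)** There is an open ball $B_0$ with $\bar B_0\subset\Omega$ and $y\in C^2(\bar B_0)$ on which
$$m\ge m_0>0,\qquad|\Delta y|\ge\kappa>0,\qquad\operatorname{rank}D^2y=n-1.$$

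**Lemma 2.1.** *Assume (A1) and (A2), and let $\mathcal V$ be a finite set of unit vectors. Then there are a ball $B\subset B_0$ and $\tau\in(0,1]$ such that $|\boldsymbol\nu\cdot\nabla y|\ge\tau$ in $B$ for all $\boldsymbol\nu\in\mathcal V$.*

*Proof.* In $B_0$ we have $|\nabla y|=1$, hence $D^2y\,\nabla y=0$. If $\boldsymbol\nu\cdot\nabla y$ vanished on an open subset of $B_0$, then $\boldsymbol\nu$ would be a second null vector of $D^2y$ there, orthogonal to the first. This contradicts (A2). The finitely many zero sets are therefore closed and nowhere dense, and we take a closed ball in their complement. □

## 3. Discrete Problem and Complementarity Gap

Let $\mathbb T$ be a uniformly shape regular family of conforming simplicial triangulations of $\Omega$. Where indicated, we assume:

**(M)** The unit normals of all faces of all meshes in $\mathbb T$ belong to one finite set $\mathcal V$.

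This holds for all meshes obtained from a fixed initial triangulation by newest vertex bisection. For $n=2$, for instance, the descendants of one initial triangle have only four edge directions. Condition (M) does not restrict the grading.

For $\mathcal T_h\in\mathbb T$ we put $N:=\#\mathcal T_h$, $h_T:=\operatorname{diam}T$ and $h:=\max_Th_T$. A face $E$ has diameter $h_E$ and unit normal $\boldsymbol\nu_E$, and $[\cdot]_E$ is the jump across it. A vertex $z$ has the nodal function $\varphi_z$, whose support $\omega_z$ has diameter $h_z$.

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions and $P_h$ the Ritz projection onto it. We write $\sigma(v):=\|v-P_hv\|_{1,2}$. For fixed $v\in H_0^1(\Omega)$, this tends to zero as $h\to0$, uniformly in $\mathbb T$.

The discrete problem replaces the state equation by its Galerkin approximation and imposes $|\nabla y_h|\le1$. By [9, Lemmas 3.1 and 3.2], its solution $(y_h,u_h)$ is characterized by the existence of $p_h\in V_h$ and a piecewise constant $m_h$ such that, with $\boldsymbol\mu_h:=m_h\nabla y_h$ and for all $v_h\in V_h$,

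$$
\begin{aligned}
&(\nabla y_h,\nabla v_h)=(f+u_h,v_h),\\
&(\nabla p_h,\nabla v_h)=(y_h-y_d,v_h)+(\boldsymbol\mu_h,\nabla v_h),\qquad p_h+\alpha u_h=0,\\
&m_h\ge0,\qquad|\nabla y_h|\le1,\qquad m_h(1-|\nabla y_h|)=0.
\end{aligned}\tag{3.1}
$$

The multiplier need not be unique, and our results hold for every choice of it. We put $\langle w_h,v\rangle:=(\boldsymbol\mu_h,\nabla v)$. Comparison with the feasible pair $(0,-f)$ bounds $y_h$ and $u_h$ in $L^2(\Omega)$. Consequently,

$$
\|m_h\|_{L^1(\Omega)}=(\boldsymbol\mu_h,\nabla y_h)=(f+u_h,p_h)-(y_h-y_d,y_h)\lesssim1.\tag{3.2}
$$

The residuals

$$
R_y(v):=(f+u_h,v)-(\nabla y_h,\nabla v),\qquad R_p(v):=(y_h-y_d,v)+(\boldsymbol\mu_h-\nabla p_h,\nabla v)
$$

vanish on $V_h$. Let $y(u_h)\in H_0^1(\Omega)$ solve the continuous state equation with control $u_h$. Then $y_h=P_hy(u_h)$, and

$$
R_y(v)=\big(\nabla(y(u_h)-y_h),\nabla(v-P_hv)\big),\qquad|R_y(v)|\le\sigma(y(u_h))\,\sigma(v).\tag{3.3}
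$$

We measure slack by $d:=1-\nabla y\cdot\nabla y_h$. Since $|\nabla y|\le1$,

$$
2d\ge|\nabla y-\nabla y_h|^2+\big(1-|\nabla y_h|^2\big),\tag{3.4}
$$

and both terms on the right are non-negative. The *complementarity gap* is

$$
\mathcal G_h:=\|y-y_h\|_{0,\Omega}^2+\alpha\|u-u_h\|_{0,\Omega}^2+\int_\Omega(m+m_h)\,d\,dx.
$$

The following identity pairs each residual with the opposite variable, as in the dual weighted residual method [2]. Terms like $\int m\,d$ also occur in [1].

**Lemma 3.1.** *Under (A1), $\mathcal G_h=R_y(p)-R_p(y)$.*

*Proof.* Put $e:=y-y_h$ and $q:=p-p_h=-\alpha(u-u_h)$. By (2.1),

$$
\begin{aligned}
R_y(p)&=R_y(q)=\alpha\|u-u_h\|_{0,\Omega}^2+(\nabla e,\nabla q),\\
R_p(y)&=R_p(e)=-\|e\|_{0,\Omega}^2-(\boldsymbol\mu-\boldsymbol\mu_h,\nabla e)+(\nabla q,\nabla e).
\end{aligned}
$$

Complementarity gives $\boldsymbol\mu\cdot\nabla e=md$ and $-\boldsymbol\mu_h\cdot\nabla e=m_hd$. Subtracting the two lines proves the assertion. □

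For $\tau\in(0,1]$, call a vertex $z$ *$\tau$-transversal* if $\omega_z\subset B_0$ and $|\boldsymbol\nu_E\cdot\nabla y|\ge\tau$ in $\omega_z$ for all faces $E\ni z$.

**Lemma 3.2.** *Assume (A1) and (A2). Then*

$$
\sum_{z\ \tau\text{-transversal}}h_z|\omega_z|\lesssim\tau^{-2}\mathcal G_h.\tag{3.5}
$$

*If (M) holds as well, there is $h_0>0$ such that every $\mathcal T_h\in\mathbb T$ with $h\le h_0$ satisfies*

$$
\mathcal G_h\gtrsim N^{-1/n}.\tag{3.6}
$$

*Proof.* Let $z$ be $\tau$-transversal and let $E=T\cap T'$ be a face containing $z$. Denote by $\mathbf g,\mathbf g'$ the gradients of $y_h$ on $T,T'$, and by $d_T,d_{T'}$ the means of $d$. Continuity of $y_h$ gives $\mathbf g'-\mathbf g=j_E\boldsymbol\nu_E$ for some $j_E\in\mathbb R$. We claim that

$$
|j_E|\le16\,\tau^{-2}(d_T+d_{T'}).\tag{3.7}
$$

Since $|j_E|\le2$, we may assume $d_T,d_{T'}\le\tau^2/8$. By (3.4), each of $\mathbf g,\mathbf g'$ then lies within $\tau/2$ of a value of $\nabla y$ in $\omega_z$. The function $\boldsymbol\nu_E\cdot\nabla y$ has one sign in $\omega_z$, so $|\boldsymbol\nu_E\cdot(\mathbf g+\mathbf g')|\ge\tau$. Using (3.4) again,

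$$
\tau|j_E|\le|j_E\,\boldsymbol\nu_E\cdot(\mathbf g+\mathbf g')|=\big||\mathbf g'|^2-|\mathbf g|^2\big|\le2(d_T+d_{T'}),
$$

which proves (3.7).

Testing the discrete state equation with $\varphi_z$ and integrating by parts gives

$$
|(f+u_h,\varphi_z)|\le\frac1n\sum_{E\ni z}|E|\,|j_E|\lesssim\tau^{-2}h_z^{-1}\int_{\omega_z}d\,dx.
$$

On the other hand, $f+u=-\Delta y$ has one sign in $B_0$ and modulus at least $\kappa$. By Young's inequality,

$$
\kappa(1,\varphi_z)\le|(f+u_h,\varphi_z)|+\frac\kappa2(1,\varphi_z)+\frac1{2\kappa}\|u-u_h\|_{0,\omega_z}^2.
$$

We multiply by $h_z$, sum over $z$, and use $m\ge m_0$ in $B_0$. This yields (3.5).

Under (M), take $B$ and $\tau$ from Lemma 2.1, and let $B'$ be the concentric ball of half the radius. For small $h$, all vertices of elements meeting $B'$ are $\tau$-transversal. Hölder's inequality then gives

$$
\mathcal G_h\gtrsim\sum_{T\cap B'\ne\emptyset}|T|^{1+1/n}\ge|B'|^{1+1/n}N^{-1/n}.\qquad\square
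$$

## 4. Lower Bounds for the Residual Based Estimator

The indicators of [9] are

$$
\begin{aligned}
\eta_{1,T}&:=h_T\|f+u_h\|_{0,T},&\eta_{3,T}^r&:=\tfrac12\sum_{E\subset\partial T}h_E^{r/2}\|\boldsymbol\nu_E\cdot[\nabla y_h]_E\|_{0,E}^r,\\
\eta_{2,T}&:=h_T\|y_h-y_d\|_{0,T},&\eta_{4,T}^s&:=\tfrac12\sum_{E\subset\partial T}h_E^{s/2}\|\boldsymbol\nu_E\cdot[\boldsymbol\mu_h-\nabla p_h]_E\|_{0,E}^s,
\end{aligned}
$$

where only interior faces are counted. The estimator is $\eta:=\eta_y+\eta_p$ with

$$
\eta_y:=\Big(\sum_T(\eta_{1,T}^r+\eta_{3,T}^r)\Big)^{1/r},\qquad\eta_p:=\Big(\sum_T\eta_{2,T}^s\Big)^{1/s}+\Big(\sum_T\eta_{4,T}^s\Big)^{1/s}.
$$

Let $D_T$ be the union of the elements touching $T$. Elementwise integration by parts and the Scott–Zhang operator $\Pi_h$ give the standard bound [15, 16]

$$
|R_p(v)|\lesssim\sum_T(\eta_{2,T}+\eta_{4,T})\|\nabla v\|_{0,D_T}\qquad\text{for all }v\in H_0^1(\Omega).\tag{4.1}
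$$

Hölder's inequality, first on each $D_T$ and then for the sum, shows that

$$
\|R_p\|_{-1,s}\lesssim h^{n(1/2-1/r)}\eta_p.\tag{4.2}
$$

### 4.1. The estimator on quasi-uniform meshes

The next theorem requires only $Nh^n\le K$. This includes quasi-uniform meshes, which are the standing assumption in [9, Section 3].

**Theorem 4.1.** *Assume (A1), (A2), (M) and $y\in W^{2,r}(\Omega)$. For every $K>0$ there are $c,h_1>0$ such that every $\mathcal T_h\in\mathbb T$ with $h\le h_1$ and $Nh^n\le K$ satisfies*

$$
\|R_p\|_{-1,s}\ge c,\qquad\eta_p\ge c\,h^{-n(1/2-1/r)}.\tag{4.3}
$$

The proof combines (3.6) with an upper bound for the gap.

**Lemma 4.1.** *If (A1) holds and $y\in W^{2,r}(\Omega)$, then $\mathcal G_h\lesssim h\big(\sigma(p)+\|R_p\|_{-1,s}\big)$.*

*Proof.* On a bounded Lipschitz domain, the solution operator of the homogeneous Dirichlet problem is bounded from $L^2$ into $H^{3/2}$ [11, Theorem B]. Interpolating the error estimates for $\Pi_h$ between $H^1$ and $H^2$, we obtain

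$$
\sigma(y(u_h))\le\sigma(y)+\sigma(y(u_h)-y)\lesssim h+h^{1/2}\|u-u_h\|_{0,\Omega}.
$$

Moreover, $|R_p(y)|=|R_p(y-\Pi_hy)|\lesssim h\|R_p\|_{-1,s}$. Lemma 3.1 and (3.3) therefore give

$$
\mathcal G_h\lesssim\big(h+h^{1/2}\mathcal G_h^{1/2}\big)\sigma(p)+h\|R_p\|_{-1,s}.
$$

The assertion follows from Young's inequality and $\sigma(p)\lesssim1$. □

*Proof of Theorem 4.1.* By (3.6), $\mathcal G_h\gtrsim K^{-1/n}h$. Hence Lemma 4.1 yields $\sigma(p)+\|R_p\|_{-1,s}\gtrsim K^{-1/n}$. Since $\sigma(p)\to0$ as $h\to0$, the first bound in (4.3) follows. The second follows from (4.2). □

For $n=2$ and the values $r=10$, $6$, $14/3$ used in [9], the estimator thus grows at least like $h^{-4/5}$, $h^{-2/3}$, $h^{-4/7}$. Changing the local norms in the indicators cannot restore convergence. Indeed, the intermediate adjoint state $p(\boldsymbol\mu_h)$ of [9, (4.7)] satisfies $\|p(\boldsymbol\mu_h)-p_h\|_{1,s}\ge\|R_p\|_{-1,s}\ge c$, so no upper bound for this error tends to zero.

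The discrete solutions can converge nonetheless. We record this by an argument of the kind used in [7, 13].

**Proposition 4.1.** *Assume (A1). Let $\Omega$ be convex, $y\in W^{2,\infty}(\Omega)$, and $\mathbb T$ quasi-uniform. Then $\mathcal G_h\lesssim h$. In particular, $\|y-y_h\|_{0,\Omega}+\|u-u_h\|_{0,\Omega}\lesssim h^{1/2}$.*

*Proof.* Under these hypotheses, $\|y-P_hy\|_{W^{1,\infty}(\Omega)}\lesssim h$; see [14] for $n=2$ and [8] for $n=3$. By (3.2),

$$
|R_p(y)|=\big|(y_h-y_d,y-P_hy)+(\boldsymbol\mu_h,\nabla(y-P_hy))\big|\lesssim h.
$$

By (3.3) and $H^2$-regularity, $|R_y(p)|\lesssim h$. Now apply Lemma 3.1. □

When both results apply, the estimator exceeds the error by a factor of at least $c\,h^{-1/2-n(1/2-1/r)}$, and (3.6) is sharp.

### 4.2. The multipliers on arbitrarily graded meshes

**Theorem 4.2.** *Let $n=2$ and assume (A1), (A2) and (M). Suppose that $\operatorname{div}\boldsymbol\mu$ vanishes on no non-empty open subset of $B_0$. Then along every sequence in $\mathbb T$ with $h\to0$, each of the quantities*

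$$
\|w-w_h\|_{-1,s}+\|p-p_h\|_{1,s},\qquad\eta_p+\|p-p_h\|_{1,s},\qquad\|w-w_h\|_{-1,2}
$$

*has a positive limit inferior.*

We argue by contradiction. In the next two lemmas we suppose that, along some sequence,

$$
h\to0,\qquad\|w-w_h\|_{-1,s}+\|p-p_h\|_{1,s}\to0.\tag{4.4}
$$

Since $W_0^{1,s}(\Omega)\subset L^2(\Omega)$, this gives $u_h\to u$ in $L^2(\Omega)$ and $y_h\to y$ in $H_0^1(\Omega)$. The gradients are uniformly bounded, so $y_h\to y$ also in $W_0^{1,r}(\Omega)$. Hence $\int m_hd\,dx=\langle w_h,y_h-y\rangle\to0$. By (3.2), (3.4) and the Cauchy–Schwarz inequality,

$$
\int_\Omega m_h|\nabla y-\nabla y_h|\,dx\to0.\tag{4.5}
$$

Take $B$ and $\tau$ from Lemma 2.1. A vertex $z$ with $\omega_z\subset B$ is called *flat* if $y_h$ is affine on $\omega_z$, and *bent* otherwise. Let $F_h$ be the union of the patches $\omega_z$ of the flat vertices, and $Z_h$ the corresponding union for the bent vertices.

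**Lemma 4.2.** *Under (4.4), $\int_{Z_h}m_h\,dx\to0$.*

*Proof.* For an interior edge $E$ with endpoints $a,b$, put $J_E:=|\boldsymbol\nu_E\cdot[\boldsymbol\mu_h]_E|$ and $b_E:=4\varphi_a\varphi_b$. For suitable signs, the function $v:=\sum_E\pm h_Eb_E$ satisfies $\langle w_h,v\rangle=\frac23\sum_Eh_E^2J_E$. Since $|v|\lesssim h$ and $|\nabla v|\lesssim1$, these functions tend weakly to zero in $W_0^{1,r}(\Omega)$. The strong convergence of $w_h$ implies

$$
\sum_Eh_E^2J_E\to0.\tag{4.6}
$$

Let $z$ be bent. For $T\subset\omega_z$, denote by $m_T$ and $\mathbf g_T$ the values of $m_h$ and $\nabla y_h$, and put $\delta_T:=m_T|\mathbf g_T-\nabla y(z)|$. On every edge $E=T\cap T'$ containing $z$,

$$
\tau|m_T-m_{T'}|\le J_E+\delta_T+\delta_{T'}.\tag{4.7}
$$

On at least one of these edges $\mathbf g_T\ne\mathbf g_{T'}$, and there

$$
J_E=m_T|\boldsymbol\nu_E\cdot\mathbf g_T|+m_{T'}|\boldsymbol\nu_E\cdot\mathbf g_{T'}|.
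$$

This is clear if $m_Tm_{T'}=0$. Otherwise the two gradients are distinct unit vectors with the same tangential component, so their normal components are opposite.

It follows that $\tau m_T\le J_E+\delta_T$ on this edge. Going around $z$ with (4.7), we find

$$
\max_{T\subset\omega_z}m_T\lesssim\sum_{E\ni z}J_E+\sum_{T\subset\omega_z}\delta_T.
$$

We multiply by $h_z^2$, sum over the bent vertices, and use $y\in C^2(\bar B_0)$ to obtain

$$
\int_{Z_h}m_h\,dx\lesssim\sum_Eh_E^2J_E+\int_\Omega m_h|\nabla y-\nabla y_h|\,dx+h\|m_h\|_{L^1(\Omega)}.
$$

The right-hand side tends to zero by (4.6), (4.5) and (3.2). □

It remains to exclude concentration of $m_h$ on the flat patches.

**Lemma 4.3.** *Under (4.4), $\int_{F_h}\chi m_h\,dx\to0$ for every non-negative $\chi\in C_c^\infty(B)$.*

*Proof.* Choose orthogonal coordinates whose first direction is parallel to a vector in $\mathcal V$, oriented so that $\partial_1y\ge\tau$ in $B$. Let $I_z$ and $I$ be the projections of $\omega_z$ and $F_h$ onto the $x_1$-axis. Extend $p-p_h$ by zero and put

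$$
W(x_1):=\int_{\mathbb R}|\partial_2(p-p_h)(x_1,x_2)|\,dx_2.
$$

Then $|p-p_h|\le W(x_1)$ almost everywhere.

At a flat vertex we have $(f+u_h,\varphi_z)=0$. Therefore $|(p-p_h,\varphi_z)|=\alpha|(f+u,\varphi_z)|\gtrsim h_z^2$, and

$$
|I_z|\le h_z\lesssim h_z^{-1}\int_{\omega_z}|p-p_h|\,dx\le\int_{I_z}W\,dx_1.
$$

A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence $|I|\lesssim\|p-p_h\|_{1,1}\to0$.

Now let $\gamma(t):=|I\cap(-\infty,t)|$ and $v:=\chi\,\gamma(x_1)$. Then $\|v\|_{1,r}\lesssim|I|^{1/r}\to0$, so $\langle w_h,v\rangle\to0$. Moreover,

$$
\begin{aligned}
\tau\int_{F_h}\chi m_h\,dx&\le\int_{\{x_1\in I\}}\chi m_h\,\partial_1y\,dx\\
&\le\langle w_h,v\rangle+C|I|\,\|m_h\|_{L^1(\Omega)}+C\int_\Omega m_h|\nabla y-\nabla y_h|\,dx,
\end{aligned}
$$

which tends to zero. □

*Proof of Theorem 4.2.* Suppose that (4.4) holds. For small $h$, the set $F_h\cup Z_h$ covers any given compact subset of $B$. By the two lemmas, $\boldsymbol\mu_h\to0$ locally in $\mathbf L^1(B)$. Since $w_h\to w$, we get $\operatorname{div}\boldsymbol\mu=0$ in $B$, a contradiction. This settles the first quantity.

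If the second quantity tends to zero along a subsequence, then $y_h\to y$ in $H_0^1(\Omega)$ as before. We have

$$
\langle w-w_h,v\rangle=(\nabla(p-p_h),\nabla v)-(y-y_h,v)-R_p(v).
$$

Together with (4.2), this gives (4.4).

Finally, suppose that $w_h\to w$ in $H^{-1}(\Omega)$. Then $p_h$ is bounded in $H_0^1(\Omega)$, and $R_y$ and $R_p$ are bounded in $H^{-1}(\Omega)$. Lemma 3.1 gives $\mathcal G_h\lesssim\sigma(p)+\sigma(y)\to0$. The right-hand sides of the discrete adjoint equations thus converge in $H^{-1}(\Omega)$, so $p_h\to p$ in $H_0^1(\Omega)$. This is (4.4) with $s=2$. □

## 5. Examples

In both examples we prescribe smooth functions $y$, $p$, $m$ satisfying the boundary conditions and the last line of (2.1). We then define

$$
u:=-p/\alpha,\qquad f:=-\Delta y-u,\qquad y_d:=y+\Delta p-\operatorname{div}(m\nabla y),\tag{5.1}
$$

so that (A1) holds.

### 5.1. Example 1 on an arbitrary polytope

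Let the closed ball with centre $x_*$ and radius $R$ lie in $\Omega$. Put $y:=\phi(|x-x_*|)$, where the smooth function $\phi$ is constant near $0$, vanishes on $[R,\infty)$, and satisfies $-1\le\phi'\le0$ with $\phi'=-1$ on $[R/3,2R/3]$. Let $m\ge0$ be smooth, supported in the shell $R/3<|x-x_*|<2R/3$, and equal to $1$ near the sphere $|x-x_*|=R/2$. Take any $p\in C_c^\infty(\Omega)$.

Near that sphere, $D^2y$ has rank $n-1$ and

$$
\Delta y=\operatorname{div}\boldsymbol\mu=-\frac{n-1}{|x-x_*|}.
$$

So the hypotheses on the solution in Theorems 4.1 and 4.2 are met, with data in $C_c^\infty(\Omega)$.

Finitely many copies of this example allow us to dispense with (M).

**Corollary 5.1.** *Let $\mathbb T$ be any uniformly shape regular family with $Nh^n\le K$. There is a finite list of problems (P) with data in $C_c^\infty(\Omega)$ such that, on each sufficiently fine mesh in $\mathbb T$, (4.3) holds for at least one of them.*

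*Proof.* Let at most $k$ faces meet at a vertex, and put $L:=(n-1)k+1$. Choose unit vectors $\mathbf e_1,\dots,\mathbf e_L$ such that any $n$ of them are linearly independent. By compactness, there is $\tau\in(0,1]$ such that every unit vector $\boldsymbol\nu$ satisfies $|\boldsymbol\nu\cdot\mathbf e_l|<2\tau$ for at most $n-1$ indices $l$.

Fix $x_0\in\Omega$ and a small $R$, and use Example 1 with the centres $x_0+\frac R2\mathbf e_l$. On a small ball around $x_0$, the gradient of the $l$-th state lies within $\tau$ of $\mathbf e_l$. Every vertex whose patch lies in this ball is therefore $\tau$-transversal for at least one $l$.

Summing (3.5) over $l$ and arguing as for (3.6), we find that one of the $L$ gaps is $\gtrsim N^{-1/n}$. The proof of Theorem 4.1 applies to that problem. □

### 5.2. Example 2 with adaptive refinement

Let $\Omega$ be an equilateral triangle centred at the origin, and write $\rho:=|x|$.

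**Lemma 5.1.** *There is $y\in C^\infty(\bar\Omega)\cap H_0^1(\Omega)$ with $\Delta y<0$ and $|\nabla y|\le1$ in $\bar\Omega$ such that $y+\rho$ is constant on an annulus around the origin.*

*Proof.* Let $\Gamma$ be the Green function with pole $0$, normalized so that $\Gamma+\log\rho$ is harmonic. Reflections in the sides of $\Omega$ tile the plane, so $\Gamma\in C^\infty(\bar\Omega\setminus\{0\})$. Let $q$ be the multiple of the product of the three barycentric coordinates for which $\Delta q=-4$.

The function $H:=\Gamma+q+\log\rho+\rho^2$ is harmonic and invariant under rotation by $2\pi/3$. Hence $H-H(0)$ vanishes to third order at $0$. Let $\zeta\in C_c^\infty(\mathbb R^2)$ equal $1$ on the unit disc, and put

$$
Y:=\Gamma+q-\zeta(x/\varepsilon)\,(H-H(0)).
$$

For small $\varepsilon$, $Y$ vanishes on $\partial\Omega$ and $\Delta Y=-4+O(\varepsilon)<0$ away from $0$. For $\rho\le\varepsilon$, it is radial with $-\rho\,\partial_\rho Y=1+2\rho^2$.

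Fix $L>\max_{\rho\ge\varepsilon/2}|\nabla Y|$, so that $L\varepsilon/2>1+\varepsilon^2/2$. We can then choose a smooth function $M$ on $[0,\varepsilon]$ with $M\le L\rho$, with $M'>0$ for $\rho>0$, and with

$$
M=L^2\rho^2\ \text{ near }0,\qquad M=L\rho\ \text{ on }\big[\tfrac1{4L},\tfrac1{2L}\big],\qquad M=1+2\rho^2\ \text{ on }\big[\tfrac\varepsilon2,\varepsilon\big].
$$

Set $y:=Y/L$ for $\rho\ge\varepsilon/2$, and continue it radially inwards by $-\rho\,\partial_\rho y=M/L$. In the inner disc, $|\nabla y|=M/(L\rho)$ and $-\Delta y=M'/(L\rho)$. Near $0$, $y$ is a quadratic polynomial. All the assertions follow. □

Take this $y$, and choose $m$ in the annulus as in Example 1, so that (A2) holds. Fix marking parameters $\vartheta_1,\dots,\vartheta_4\in(0,1)$ and a number $\delta\in(0,1)$ with $\vartheta_2(1+\delta)<1-\delta$. Put

$$
p:=-\beta y,
$$

where $\beta>0$ is so large that (5.1) gives $y_d\ge\operatorname{diam}(\Omega)/\delta$ in $\bar\Omega$. This is possible because $\Delta y<0$ in $\bar\Omega$. Since $|y_h|\le\operatorname{diam}(\Omega)$, on every mesh

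$$
(1-\delta)h_T\|y_d\|_{0,T}\le\eta_{2,T}\le(1+\delta)h_T\|y_d\|_{0,T},\qquad\eta_{2,T}\simeq|T|.\tag{5.2}
$$

Let $\mathcal T_0$ be a triangulation in which every triangle has a vertex in the interior of $\Omega$. Bisection preserves this property. Let $\mathbb T$ consist of all conforming newest vertex bisection refinements of $\mathcal T_0$.

Up to a renaming of the parameters, the maximum criterion of [9, Section 5] marks

$$
\mathcal M:=\bigcup_{i=1}^4\mathcal M_i,\qquad\mathcal M_i:=\{T:\eta_{i,T}\ge\vartheta_i\Theta_i\},\qquad\Theta_i:=\max_T\eta_{i,T}.
$$

The adaptive algorithm starts from $\mathcal T_0$. In each step it solves (3.1), refines every marked triangle by one or by three bisections, and performs the conforming closure. We use the closure estimate [12, Theorem 5], which holds for any initial labelling. It states that the numbers $N_k$ of elements and the marked sets $\mathcal M^{(k)}$ satisfy

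$$
N_k\le N_0+C_0\sum_{j<k}\#\mathcal M^{(j)}.\tag{5.3}
$$

**Theorem 5.1.** *For Example 2 there are $\varepsilon_0,c>0$ with the following properties.*

*(i) On every mesh in $\mathbb T$, either $\eta_p>\varepsilon_0$ or $\eta_y\eta_p\ge cN^{-1/2}$. In particular, $\eta\gtrsim N^{-1/4}$ and $\eta_y+\eta_p^2\gtrsim N^{-1/3}$.*

*(ii) On every mesh in $\mathbb T$, $\eta_p^2\ge c\,\#\mathcal M/N$.*

*(iii) The steps of the adaptive algorithm at which $\eta_p\ge c$ form a subset of $\mathbb N$ of positive lower density. In particular, $\eta$ does not tend to zero.*

We prepare the proof by two lemmas. Put $A_t:=(\sum_T|T|^t)^{1/t}$, and note that

$$
h^2\lesssim A_r\le A_2\lesssim h.
$$

**Lemma 5.2.** *If $\varepsilon_0$ is small and $\eta_p\le\varepsilon_0$, then*

$$
N^{-1/2}\lesssim\sum_T|T|(\eta_{2,T}+\eta_{4,T})\lesssim A_r\eta_p,\qquad h\|u-u_h\|_{0,\Omega}\lesssim A_r\eta_p^{1/2}.\tag{5.4}
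$$

*Proof.* By (5.2), $h^2\lesssim\eta_p$, so $h$ is as small as we wish. Put $a:=y-P_hy$ and $b:=(\mathrm{id}-P_h)(y(u_h)-y)$. By (3.3), the choice $p=-\beta y$, and $H^2$-regularity,

$$
R_y(p)=-\beta(\nabla(a+b),\nabla a)\le\frac\beta4\|b\|_{1,2}^2\lesssim h^2\|u-u_h\|_{0,\Omega}^2\lesssim h^2\mathcal G_h.
$$

This term can be absorbed in Lemma 3.1. Applying (4.1) to the nodal interpolation error of $y\in C^2(\bar\Omega)$, we get

$$
\mathcal G_h\lesssim|R_p(y)|\lesssim\sum_T|T|(\eta_{2,T}+\eta_{4,T})\lesssim A_r\eta_p.
$$

The first assertion now follows from (3.6). The second follows from $\|u-u_h\|_{0,\Omega}^2\lesssim\mathcal G_h$ and $h^2\lesssim A_r$. □

**Lemma 5.3.** *If $\varepsilon_0$ is small and $\eta_p\le\varepsilon_0$, then*

$$
\Theta_4\gtrsim N^{-1/2},\qquad\Theta_i\gtrsim A_2^2\quad\text{and}\quad\sum_T\eta_{i,T}^2\lesssim A_2^2\quad\text{for }i=1,2,3.
$$

*Proof.* By (5.2), $\Theta_2\simeq h^2\gtrsim A_2^2$ and $\sum_T\eta_{2,T}^2\lesssim A_2^2$.

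Let $z$ be an interior vertex of a largest triangle. The function $y_d-y_h$ is bounded below by a positive constant, and $R_p(\varphi_z)=0$. Hence

$$
h^2\lesssim(y_d-y_h,\varphi_z)\le\frac12\sum_{E\ni z}|E|\,\big|\boldsymbol\nu_E\cdot[\boldsymbol\mu_h-\nabla p_h]_E\big|\lesssim\Theta_4.
$$

Thus $\Theta_2\lesssim\Theta_4$, and the first inequality in (5.4) gives $N^{-1/2}\lesssim\Theta_4$.

Next, (5.4) yields

$$
\sum_T\eta_{1,T}^2+\sigma(y(u_h))^2\lesssim A_2^2+h^2\|u-u_h\|_{0,\Omega}^2\lesssim A_2^2.
$$

The standard edge bubble estimate for the Poisson problem [16] bounds $\sum_T\eta_{3,T}^2$ by a constant times the left-hand side.

Finally, let $z$ be any interior vertex. We have $|(f+u_h,\varphi_z)|\lesssim\Theta_1$ directly, and $|(f+u_h,\varphi_z)|\lesssim\Theta_3$ by the discrete state equation. Since $f+u=-\Delta y>0$ in $\bar\Omega$,

$$
h_z^2\lesssim(f+u,\varphi_z)\lesssim\min\{\Theta_1,\Theta_3\}+h\|u-u_h\|_{0,\omega_z}.
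$$

Multiply by $h_z^2$ and sum over $z$. Every triangle has an interior vertex, so the Cauchy–Schwarz inequality and (5.4) give

$$
A_2^2\lesssim\min\{\Theta_1,\Theta_3\}+A_2\,h\|u-u_h\|_{0,\Omega}\lesssim\min\{\Theta_1,\Theta_3\}+A_2^2\varepsilon_0^{1/2}.
$$

For small $\varepsilon_0$ the last term is absorbed. □

*Proof of Theorem 5.1.* (i) Let $\eta_p\le\varepsilon_0$. We have

$$
|T|\lesssim h_T\|f+u\|_{0,T}\le\eta_{1,T}+h\|u-u_h\|_{0,T}.
$$

Taking $\ell^r$-norms and using $r\ge2$ and (5.4), we obtain $A_r\lesssim\eta_y+A_r\varepsilon_0^{1/2}$. Hence $A_r\lesssim\eta_y$ for small $\varepsilon_0$, and (5.4) gives $\eta_y\eta_p\gtrsim N^{-1/2}$. The two consequences follow from $\eta\ge(\eta_y\eta_p)^{1/2}$ and $\eta_y+\eta_p^2\ge(\eta_y\eta_p)^{2/3}$.

(ii) Since $\#\mathcal M\le N$, we may assume $\eta_p\le\varepsilon_0$. By the definition of $\mathcal M_i$,

$$
\#\mathcal M_i\le(\vartheta_i\Theta_i)^{-2}\sum_T\eta_{i,T}^2.
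$$

For $i=1,2,3$, Lemma 5.3 and (5.4) give $\#\mathcal M_i\lesssim A_2^{-2}\lesssim\eta_p^2N$. Since $s\le2$, we have $\sum_T\eta_{4,T}^2\le\eta_p^2$, so Lemma 5.3 also gives $\#\mathcal M_4\lesssim\eta_p^2N$.

(iii) We first show that $N_k$ grows exponentially. Let $S_k$ be the maximum of $h_T\|y_d\|_{0,T}$ over the $k$-th mesh. If $T\notin\mathcal M_2$, then (5.2) gives

$$
h_T\|y_d\|_{0,T}\le\vartheta_2\,\frac{1+\delta}{1-\delta}\,S_k,
$$

and the same bound holds for its descendants. If $T\in\mathcal M_2$, every element $T'\subset T$ of the next mesh has $|T'|\le|T|/2$, so

$$
\|y_d\|_{0,T'}^2\le\Big(1-\frac12\Big(\frac{\min y_d}{\max y_d}\Big)^2\Big)\|y_d\|_{0,T}^2.
$$

Hence $S_{k+1}\le\theta S_k$ with a fixed $\theta<1$. Since $|T|\lesssim S_k$ for all elements of the $k$-th mesh, $N_k\gtrsim\theta^{-k}$.

Now put $\lambda_j:=\#\mathcal M^{(j)}/N_j\in[0,1]$. By (5.3) and induction,

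$$
N_k\le N_0\prod_{j<k}(1+C_0\lambda_j)\le N_0\exp\Big(C_0\sum_{j<k}\lambda_j\Big).
$$

Comparing the two bounds for $N_k$ yields

$$
\liminf_{k\to\infty}\frac1k\sum_{j<k}\lambda_j\ge c_1:=\frac{|\log\theta|}{C_0}>0.
$$

The indices with $\lambda_j\ge c_1/2$ therefore have lower density at least $c_1/2$. By (ii), $\eta_p$ is bounded below by a positive constant at all of them. □

Proposition 4.1 applies to Example 2, so uniform refinement gives a squared error $O(N^{-1/2})$. By Theorem 5.1(i), the computable part of (1.1) cannot certify this accuracy on any sequence of bisection refinements of $\mathcal T_0$, whatever marking strategy produces it.
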